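# Sharp Error Rates for the Local FDR Step-Up Procedure in Multiple Tissue eQTL Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tissue eQTL studies often select gene-SNP pairs by thresholding the running average of their local false discovery rates. Li, Shabalin, Rusyn, Wright and Nobel proved that the marginal FDR of this procedure converges to its nominal level when the parameters are known and the statistics obey a law of large numbers. We replace this limit theorem by sharp finite sample bounds. For known parameters, we find the exact worst-case FDR and marginal FDR under arbitrary dependence. We then treat parameters estimated from the same dependent data. If averaging over gene-SNP pairs reduces variances by a factor $v$, the worst-case error in both rates has order $v^{3/4}\log(1/v)$ for one tissue and $v^{(K+2)/(2K+2)}$ for $K\ge2$ tissues. The upper and lower bounds agree up to constants.

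## 1 Introduction

An expression quantitative trait locus (eQTL) study tests millions of gene-SNP pairs for association. When expression is measured in $K$ tissues, each pair yields a vector of $K$ z-statistics. Because of linkage disequilibrium and co-expression, these vectors are dependent, and their joint distribution is hard to specify.

The MT-eQTL method of Li et al. (2013) models only the marginal distribution of a z-vector. It fits a Gaussian mixture by composite likelihood, and applies a step-up procedure to the fitted local false discovery rates. Theorem 3.2 of that paper states that the marginal FDR tends to the target $\alpha$, provided that the parameters are known and the empirical FDR curve converges at every point. The theorem gives no rate, does not cover the fitted model, and says nothing when convergence fails.

This paper makes three contributions:

1. For known parameters, we give a sharp bound on the marginal FDR that holds for every sample size and every joint distribution (Theorem 3.1).
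2. We extend the theorem of Li et al. to any consistent estimator, assuming convergence of a single average (Corollary 3.2).
3. Our main result gives the exact order of the worst-case error in FDR, marginal FDR and power under a variance decay condition, for both known and estimated parameters (Theorem 3.3).

### 1.1 Related work

The local FDR is due to Efron et al. (2001), and the step-up procedure to Newton et al. (2004) and Sun and Cai (2007). Xie et al. (2011) studied the marginal plug-in procedure asymptotically in normal models with short-range dependence. Heller and Rosset (2021) and Karmakar et al. (2022) showed that a *fixed* threshold on the true local FDR controls the marginal FDR under any dependence. The errors studied here arise because the threshold and the parameters are chosen from the data.

The closest quantitative result that we know is that of Marandon et al. (2022). They treat a clustering version of the plug-in procedure for independent data from general mixtures, and obtain a remainder of order $(\log n/n)^{1/4}$ in the Gaussian case. In the present model we obtain $1/n$ under independence, and sharp rates under dependence. Han and Zhang (2026) and Chen et al. (2026) give estimation rates for nonparametric composite likelihood with correlated Gaussian noise.

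More is known about the Benjamini–Hochberg procedure. Its worst-case FDR was found by Benjamini and Yekutieli (2001) and Guo and Rao (2008). Under Gaussian dependence, Lei (2026) studies its worst-case inflation, and Sun (2026) gives small-correlation expansions. These results concern p-values and do not apply to running averages of local FDRs.

Our proofs borrow several classical ideas. The upper bound combines localization, as in Bahadur (1966), with the dyadic argument of Rademacher and Menshov. The logarithmic lower bound uses the Hilbert kernel, as do the standard examples for their inequality (Kashin and Saakyan, 1989). For several tissues we use ridge functions with vanishing moments (Candès, 1999), in the spirit of lower bounds for half-space discrepancy (Matoušek, 1999).

## 2 The Model and the Procedure

### 2.1 Mixture Model and Estimation

A gene-SNP pair has an unobserved configuration $\Gamma\in\{0,1\}^K$ and an observed vector $Z\in\mathbb R^K$, with

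$$
\Gamma\sim p,\qquad Z\mid\Gamma=\gamma\ \sim\ \mathcal N_K(\mu\cdot\gamma,\ \Delta+\Sigma\cdot\gamma\gamma^T).
$$

The dot denotes the entrywise product. Here $\Delta$ is a positive definite correlation matrix, and $\Sigma$ is a covariance matrix with positive diagonal. Write $\theta=(\mu,\Delta,\Sigma,p)$, let $f_\gamma$ be the component densities, and put $f^\theta=\sum_\gamma p_\gamma f_\gamma$. The local FDR is $\eta_\theta=p_{\mathbf 0}f_{\mathbf 0}/f^\theta$.

Let $\theta_0$ be the true parameter and $P$ the corresponding law of $(\Gamma,Z)$. Put

$$
f=f^{\theta_0},\qquad \eta=\eta_{\theta_0},\qquad H=\mathbb I(\Gamma=\mathbf 0),\qquad U=\eta(Z),
$$

so that $\mathbb E(H\mid Z)=U$. We assume $0<\alpha<p_{\mathbf 0}<1$. (If $\alpha\ge p_{\mathbf 0}$, one may reject every hypothesis.)

**Definition:** An *array* is a collection $(\Gamma_i,Z_i)$, $1\le i\le n$, in which each pair has law $P$. The joint distribution is unrestricted. We write $P_n$ for the average over $i$.

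Let $\Theta$ be the open set of parameters for which $\Sigma$ is positive definite and every $p_\gamma$ is positive. Given a compact set $\Theta_0\subset\Theta$, the *composite likelihood estimator* is any measurable maximizer of $P_n\log f^\theta$ over $\Theta_0$.

### 2.2 The Step-Up Procedure

Given an estimate $\hat\theta$, compute the scores $\hat U_i=\eta_{\hat\theta}(Z_i)$ and sort them, breaking ties by index. The procedure rejects the $N$ smallest, where $N\ge0$ is the largest integer with $\sum_{j\le N}(\hat U_{(j)}-\alpha)\le0$. Let $D_i$ indicate rejection and let $M=\sum_iH_iD_i$. With $0/0=0$, define

$$
\mathrm{FDP}=\frac MN,\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \mathrm{mFDR}=\frac{\mathbb EM}{\mathbb EN},\qquad \mathrm{TP}=\frac{\mathbb E(N-M)}n .
$$

Each ratio $f_\gamma/f_{\mathbf 0}$ is the exponential of a convex quadratic. Thus $1/\eta$ is convex and analytic. It is also non-constant, so it is unbounded and its level sets have measure zero. Hence $U$ has a continuous distribution whose support is an interval $[0,\bar u]$, and there is a unique $\tau\in(\alpha,\bar u)$ with

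$$
\mathbb E[(U-\alpha)\,\mathbb I(U\le\tau)]=0 .
$$

The oracle rule $D_i^*=\mathbb I(U_i\le\tau)$ has mFDR equal to $\alpha$. Its power is $\mathrm{TP}^*=(1-\alpha)q$, where $q=P(U\le\tau)$.

## 3 Error Control under Dependence

### 3.1 Arbitrary Dependence

We first measure dependence through a single average,

$$
S=P_n[(U-\alpha)\,\mathbb I(U\le\tau)],\qquad \delta=\tfrac12\,\mathbb E|S| .
$$

Let $\delta_*=\mathbb E[(U-\alpha)(1-U)\,\mathbb I(\alpha<U\le\tau)]$. For $0\le x\le\delta_*$, let $a_x\ge\alpha$ and $b_x\ge\tau$ be the smallest solutions of

$$
\mathbb E[(U-\alpha)(1-U)\,\mathbb I(\alpha<U\le a_x)]=x,\qquad
\mathbb E[(U-\alpha)\,U\,\mathbb I(\tau<U\le b_x)]=x,
$$

with $b_x=1$ if the second equation has no solution. Define

$$
R_x=\{H=1,\ U\le b_x\}\cup\{H=0,\ U\in[0,\alpha]\cup(a_x,\tau]\},\qquad \Phi(x)=P(H=1\mid R_x).
$$

Put $\Phi(x)=\Phi(\delta_*)$ for $x>\delta_*$. The function $\Phi$ is continuous and non-decreasing, and $\Phi(0)=\alpha$.

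**Theorem 3.1.** *Suppose that $\hat\theta=\theta_0$.*

*(a) Every array satisfies $\mathrm{mFDR}\le\Phi(\delta+1/n)$.*

*(b) For each $x\in(0,\delta_*]$ there are exchangeable arrays with $\delta\to x$ and $\mathrm{mFDR}\to\Phi(x)$ as $n\to\infty$.*

*(c) Over all arrays of all sizes,*

$$
\sup\mathrm{mFDR}=\Phi(\delta_*),\qquad \sup\mathrm{FDR}=1-P(H=0,\ U\le\alpha).
$$

The proof applies to any two-group model in which $U$ has the properties noted in Section 2.2. For example, if $U$ is uniform and $\alpha=0.05$, the two suprema are about $0.26$ and $0.95$.

**Corollary 3.2.** *If $S\to0$ and $\hat\theta\to\theta_0$ in probability as $n\to\infty$, then $\mathrm{mFDR}\to\alpha$ and $\mathrm{TP}\to\mathrm{TP}^*$.*

Li et al. take $\hat\theta=\theta_0$ and assume that $\hat F_n(t)=P_n[U\,\mathbb I(U\le t)]/P_n(U\le t)$ converges to $\mathbb E(U\mid U\le t)$ for every $t$. Since $S=P_n(U\le\tau)\{\hat F_n(\tau)-\alpha\}$, the corollary needs their assumption only at $t=\tau$.

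### 3.2 Sharp Rates under Variance Decay

Li et al. justify their assumption by noting that most gene-SNP pairs are far apart, so that averages over pairs have small variance. We quantify this as follows.

**Definition:** For $0<w\le v\le1$, the class $\mathcal C(w,v)$ consists of the arrays, of any size, such that

$$
\operatorname{Var}(P_ng)\le v\operatorname{Var}_P(g)\quad\text{for every } g(\Gamma,Z)\in L^2(P),
$$

and such that the same inequality holds with $w$ in place of $v$ when $g$ depends only on $Z$.

This condition involves only two gene-SNP pairs at a time. One may take $v=n^{-2}\sum_{i,j}\varrho_{ij}$, where $\varrho_{ij}$ is the maximal correlation between $(\Gamma_i,Z_i)$ and $(\Gamma_j,Z_j)$. In particular, if each pair is independent of each of the others with at most $d-1$ exceptions, one may take $w=v=d/n$.

Let $\rho=\min(1,v/\sqrt w)$, and define

$$
r_1(w,v)=\sqrt w\,\rho^{1/2}\log(e/\rho),\qquad r_k(w,v)=\sqrt w\,\rho^{1/(k+1)}\quad(k\ge2).
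$$

**Theorem 3.3.** *Let $\theta_0$ be an interior point of $\Theta_0$. Set $k=1$ if $\hat\theta=\theta_0$, and $k=K$ if $\hat\theta$ is the composite likelihood estimator. There are positive constants $c,C,w_0$, depending only on $\theta_0$, $\Theta_0$ and $\alpha$, such that the following hold.*

*(a) Every array in $\mathcal C(w,v)$ satisfies $\mathbb E(\mathrm{FDP}-\alpha)^2\le Cv$ and*

$$
|\mathrm{mFDR}-\alpha|+|\mathrm{FDR}-\alpha|+|\mathrm{TP}-\mathrm{TP}^*|\ \le\ C\,r_k(w,v). \tag{1}
$$

*(b) If $w\le w_0$, then for every sufficiently large $n$ there is an exchangeable array of size $n$ in $\mathcal C(w,v)$ for which each of $\mathrm{mFDR}-\alpha$, $\mathrm{FDR}-\alpha$ and $\mathrm{TP}^*-\mathrm{TP}$ is at least $c\,r_k(w,v)$.*

*(c) If the pairs are mutually independent, the left side of (1) is at most $C/n$.*

The principal cases are as follows.

| Dependence condition | Procedure | Order of worst-case error |
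|---|---|---|
| On the z-vectors only ($v=1$) | known or estimated $\theta_0$ | $w^{1/2}$ |
| $w=v$ | known $\theta_0$, or $K=1$ | $v^{3/4}\log(1/v)$ |
| $w=v$ | estimated $\theta_0$, $K\ge2$ | $v^{(K+2)/(2K+2)}$ |

When $w=v$, the error is of smaller order than the fluctuation scale $\sqrt v$. The proof shows that it comes from null pairs gathering just inside the random boundary of the rejection region. With known parameters this boundary can only shift. With estimated parameters it can also tilt, and this is why the number of tissues enters the exponent.

The bound on the FDP requires a condition on the configurations. Take the $Z_i$ independent, and let $H_i=\mathbb I(\xi\le U_i)$ for one independent uniform variable $\xi$. Draw each non-null configuration from its conditional law given $Z_i$. Then one may take $w=1/n$, but $\mathrm{FDP}\to0$ on $\{\xi>\tau\}$. Thus variance decay for the z-vectors alone does not give the convergence of the FDP suggested after Theorem 3.2 of Li et al.

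## 4 Conclusion

We have determined how far the local FDR step-up procedure can exceed its nominal level. The answer is exact under arbitrary dependence with known parameters, and is sharp up to constants under variance decay with known or estimated parameters.

Several questions remain. The extremal arrays have MT-eQTL marginals but are not built from jointly Gaussian noise, so faster rates may hold under that further assumption. Our constants depend on $K$, and we have not treated a growing number of tissues. Finally, the proof of Theorem 3.3(a) applies, with $k=K$, to any estimator in $\Theta_0$ whose bias and mean squared error are $O(w)$. We verify this for the exact composite likelihood maximizer, but not for approximate EM algorithms.

# Supplementary Materials

## A Proofs of Theorem 3.1 and Corollary 3.2

### A.1 Properties of the Step-Up Procedure

Running averages of sorted scores are non-decreasing. Hence every score at most $\alpha$ is rejected, and

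$$
P_n[(\hat U-\alpha)D]\le0,\qquad P_n[(\hat U-\alpha)D]>-1/n\ \text{ if } N<n. \tag{2}
$$

For $t\ge\alpha$ let $\hat B(t)=P_n[(\hat U-\alpha)\,\mathbb I(\hat U\le t)]$. If $\hat B(t)\le0$, every score at most $t$ is rejected. If $\hat B(t)>0$, then $N<n$ and no score above $t$ is rejected. In either case (2) gives

$$
\begin{aligned}
P_n[(\hat U-\alpha)D\,\mathbb I(\hat U>t)]&\le\hat B(t)_-,\\
P_n[(\hat U-\alpha)(1-D)\,\mathbb I(\hat U\le t)]&\le\hat B(t)_++1/n .
\end{aligned}\tag{3}
$$

**Lemma A.1.** *Let $V_1,\dots,V_n$ have a fixed continuous marginal law on $[0,1]$, and let $t>\alpha$. If $P_n[(V-\alpha)\,\mathbb I(V\le t)]\to0$ and $P_n|\hat U-V|\to0$ in probability, then $\mathbb EP_n|D-\mathbb I(V\le t)|\to0$.*

*Proof.* Continuity of the law gives $\mathbb EP_n|\mathbb I(\hat U\le s)-\mathbb I(V\le s)|\to0$ for each $s$. Hence $\mathbb E|\hat B(t)|\to0$. By (3), for each $\epsilon>0$,

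$$
P_n|D-\mathbb I(\hat U\le t)|\le\frac{|\hat B(t)|+1/n}{\epsilon}+P_n(\alpha<\hat U\le\alpha+\epsilon).
$$

Take expectations, let $n\to\infty$, and then let $\epsilon\to0$. ∎

*Proof of Corollary 3.2.* We have

$$
\mathbb EP_n|\hat U-U|\le\mathbb P(|\hat\theta-\theta_0|>\epsilon)+\mathbb E\sup_{|\theta-\theta_0|\le\epsilon}|\eta_\theta(Z)-\eta(Z)| .
$$

The last term tends to zero with $\epsilon$ by dominated convergence. Lemma A.1 with $V=U$ and $t=\tau$ now gives $\mathbb EN/n\to q$ and $\mathbb EM/n\to\alpha q$. ∎

### A.2 Proof of Theorem 3.1

We use the following form of the Neyman–Pearson lemma. If $\nu$ is a finite measure on $(\alpha,1]$, $0\le g\le1$ and $b>\alpha$, then

$$
\int(u-\alpha)g\,d\nu\le\int_{(\alpha,b]}(u-\alpha)\,d\nu\quad\Longrightarrow\quad\int g\,d\nu\le\nu(\alpha,b]. \tag{4}
$$

It follows by integrating $(b-u)\{g(u)-\mathbb I(u\le b)\}\le0$.

**Part (a).** Put $x=\min(\delta+1/n,\delta_*)$, and define $\pi=\pi(H,U)$ by

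$$
\pi(h,u)=n^{-1}\sum_i\mathbb P(D_i=1\mid H_i=h,\ U_i=u).
$$

Then $\mathbb EM/n=\mathbb E[H\pi]$, $\mathrm{TP}=\mathbb E[(1-H)\pi]$, and $\pi=1$ on $\{U\le\alpha\}$. Also $\hat B(\tau)=S$ and $\mathbb ES_+=\mathbb ES_-=\delta$.

Let $e_0=\mathbb E[H(U-\alpha)\,\mathbb I(\alpha<U\le\tau)]$. By the first line of (3), the quantity $\mathbb E[H(U-\alpha)\pi\,\mathbb I(U>\alpha)]$ is at most $e_0+\delta$. By (2) it is also at most $\mathbb E(\alpha-U)_+=e_0+\delta_*$. It is therefore at most $e_0+x$, and (4) gives

$$
\mathbb E[H\pi]\le P(H=1,\ U\le b_x).
$$

This is trivially true when $b_x=1$.

The second line of (3) and the definition of $\delta_*$ give

$$
\mathbb E[(1-H)(U-\alpha)(1-\pi)\,\mathbb I(\alpha<U\le\tau)]\le x .
$$

Applying (4) to $1-\pi$, we obtain

$$
\mathbb E[(1-H)\pi]\ge P(H=0,\ U\le\tau)-P(H=0,\ \alpha<U\le a_x).
$$

The bounds on $\mathbb E[H\pi]$ and $\mathbb E[(1-H)\pi]$ imply $\mathrm{mFDR}\le\Phi(x)$.

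**Part (b).** Any finite partition of the sample space defines an exchangeable array: choose a cell $E$ with probability $P(E)$, and draw all $n$ pairs independently from $P(\cdot\mid E)$. Use the partition $\{R_x,R_x^c\}$.

On $R_x^c$ all scores exceed $\alpha$, so $N=0$. On $R_x$ the scores have a continuous law with mean at most $\alpha$. For each $\epsilon>0$, the lowest fraction $1-\epsilon$ of this law has mean strictly below $\alpha$, so $N/n\to1$. Thus $\mathrm{mFDR}\to\Phi(x)$.

Moreover, $S$ tends to $-x/P(R_x)$ on $R_x$ and to $x/P(R_x^c)$ on $R_x^c$. Hence $\delta\to x$.

**Part (c).** The first identity follows from (a) and (b). For the second, the upper bound follows from $1-\mathrm{FDP}\ge P_n(H=0,\ U\le\alpha)$. For the lower bound, use the partition into

$$
E_1=\{H=1,\ U\le\alpha-\epsilon^2\},\qquad E_2=\{H=1,\ \alpha-\epsilon^2<U\le\alpha\}\cup\{U>\alpha+\epsilon\},
$$

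and the remainder $E_3$. On $E_1$ the FDP is one. On $E_2$, with probability tending to one, there are $n_1\ge1$ scores at most $\alpha$. These are all null, and by (2) at most $\epsilon n_1$ other scores are rejected, so $\mathrm{FDP}\ge1/(1+\epsilon)$. Finally, $P(E_3)\to P(H=0,\ U\le\alpha)$ as $\epsilon\to0$. ∎

## B Regularity of the Model

From now on the assumptions of Theorem 3.3 are in force. The positive constants $c,C$ may change from line to line.

### B.1 Geometry of the Local FDR

Put $\ell_\theta=1/\eta_\theta=\sum_\gamma(p_\gamma/p_{\mathbf 0})f_\gamma/f_{\mathbf 0}$ and $\ell=\ell_{\theta_0}$. Every term is convex. The term $\gamma=\mathbf 1$ is the exponential of a quadratic with positive definite Hessian $\Delta^{-1}-(\Delta+\Sigma)^{-1}$. Hence $\ell$ has positive definite Hessian, tends to infinity, and has a unique minimizer $z_*$. Its derivative along every ray from $z_*$ is positive. Therefore

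$$
z\mapsto(u,\omega)=\Big(\eta(z),\ \frac{z-z_*}{|z-z_*|}\Big)
$$

is a diffeomorphism from $\mathbb R^K\setminus\{z_*\}$ onto $(0,\bar u)\times\mathbb S^{K-1}$. In these coordinates, the density of $Z$ is bounded above and away from zero for $u$ near $\tau$.

Locally uniformly in $\theta$, all $\theta$-derivatives of $\log f^\theta$ and $\log\eta_\theta$ are bounded by polynomials in $|z|$, and $\eta_\theta(z)\le Ce^{-c|z|^2}$. The $\theta$-derivatives of $\eta_\theta$ are thus bounded uniformly in $z$. Writing $\dot\eta$ for the gradient at $\theta_0$, we have, for $\theta\in\Theta_0$,

$$
\|\eta_\theta-\eta\|_\infty\le C|\theta-\theta_0|,\qquad
\|\eta_\theta-\eta-(\theta-\theta_0)^T\dot\eta\|_\infty\le C|\theta-\theta_0|^2. \tag{5}
$$

### B.2 The Composite Likelihood Estimator

**Lemma B.1.** *The parameter is identifiable in $\Theta$, and the Fisher information $\mathcal I$ at $\theta_0$ is positive definite.*

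*Proof.* Distinct Gaussian densities are linearly independent over the polynomials. Indeed, restrict a non-trivial relation to a generic line through the origin. The non-zero polynomials remain non-zero, and the non-constant parts of the exponents remain distinct. One term then dominates at infinity, which is a contradiction.

Thus $f^\theta$ determines its components and their weights. The label $\gamma$ of a component is given by the coordinates with variance greater than one. This proves identifiability.

If a directional derivative of $f^\theta$ at $\theta_0$ vanishes identically, the same independence shows that the derivative of each $p_\gamma f_\gamma$ vanishes. The derivatives of its mass, mean and covariance then vanish, so the direction is zero. ∎

**Lemma B.2.** *For every array in $\mathcal C(w,v)$, we have $1/n\le w$ and*

$$
\mathbb E|\hat\theta-\theta_0|^2\le Cw,\qquad|\mathbb E\hat\theta-\theta_0|\le Cw .
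$$

*Proof.* Partition $\mathbb R^K$ into $l$ sets $A_j$ of equal probability. Since $\sum_j(P_nA_j)^2\ge1/n$, we have $1/n-1/l\le\sum_j\operatorname{Var}(P_nA_j)\le w$. Letting $l\to\infty$ proves the first claim.

The other claims are trivial if $\hat\theta=\theta_0$. Otherwise let $m(\theta)=P\log f^\theta$ and $e_n(\theta)=(P_n-P)\log f^\theta$. Cover $\Theta_0$ by finitely many open balls with closures in $\Theta$, and let $Y_0$ be the $C^2$ norm of $e_n$ on their union $O$. By the Sobolev embedding theorem, for a fixed integer $s$,

$$
\mathbb EY_0^2\le C\sum_{|\beta|\le s}\int_O\operatorname{Var}\big(P_n\partial_\theta^\beta\log f^\theta\big)\,d\theta\le Cw .
$$

Lemma B.1 and compactness give $m(\theta_0)-m(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta_0$. Also $|e_n(\theta)-e_n(\theta_0)|\le CY_0|\theta-\theta_0|$. Hence $|\hat\theta-\theta_0|\le CY_0$.

When $Y_0$ is below a small constant, $\hat\theta$ solves the score equation, and a Taylor expansion gives

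$$
\hat\theta-\theta_0=\mathcal I^{-1}\nabla e_n(\theta_0)+O(Y_0^2).
$$

For larger $Y_0$ this relation is trivial. Since $\mathbb E\nabla e_n(\theta_0)=0$, the bias bound follows. ∎

## C Proof of Theorem 3.3: Upper Bounds

### C.1 Localization of the Threshold

Fix a small $h_0>0$ with $[\tau-4h_0,\tau+4h_0]\subset(\alpha,\bar u)$. Let $\mathcal H=\{2^{-j}h_0:j\ge0\}$, and define the shell $T_h=\{z:\tau-4h<\eta(z)\le\tau+4h\}$.

**Lemma C.1.** *There is a random variable $\hat h\in\mathcal H\cup\{1\}$ with $\mathbb E\hat h^2\le Cw$ and the following properties.*

*(i) On $\{\hat h=h\}$ with $h\in\mathcal H$, we have $|\hat\theta-\theta_0|\le h$, and $D_i=D_i^*$ whenever $Z_i\notin T_h$.*

*(ii) In all cases,*

$$
\begin{aligned}
|\hat\theta-\theta_0|+P_n|D-D^*|&\le C\hat h,\\
P_n\big[|U-\tau|\,|D-D^*|\big]+\big|P_n[(\hat U-\alpha)D]\big|&\le C\hat h^2 .
\end{aligned}
$$

*Proof.* Define $Y\ge0$ by

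$$
Y^2=w+|\hat\theta-\theta_0|^2+S^2+\sum_{h\in4\mathcal H}\Big\{[(P_n-P)(\tau<U\le\tau+h)]^2+[(P_n-P)(\tau-h<U\le\tau)]^2\Big\}.
$$

The summand at $h$ has expectation at most $Cwh$, so $\mathbb EY^2\le Cw$. For a large constant $C_1$, let $\hat h$ be the smallest $h\in\mathcal H$ with $h\ge C_1Y$, and let $\hat h=1$ if there is none. Then $\hat h\le CY$. If $\hat h=1$, claim (ii) is trivial.

Suppose that $\hat h=h\in\mathcal H$. By (5), $\epsilon:=\|\eta_{\hat\theta}-\eta\|_\infty\le CY\le h$. Using the lower bound on the density of $U$ near $\tau$, we find that for $C_1$ large enough,

$$
\begin{aligned}
\hat B(\tau+2h)&\ge S+(\tau-\alpha)P_n(\tau<U\le\tau+h)-\epsilon\ \ge\ ch-CY>0,\\
\hat B(\tau-2h)&\le S-(\tau-h_0-\alpha)P_n(\tau-h<U\le\tau)+\epsilon\ \le\ -ch+CY<0 .
\end{aligned}
$$

Thus every score at most $\tau-2h$ is rejected, none above $\tau+2h$ is rejected, and $N<n$. This proves (i). Claim (ii) follows from $P_n(T_h)\le Ch+2Y$, from (2), and from $1/n\le w\le h^2$. ∎

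### C.2 Reduction to a Single Term

Let $W=P_n[(H-U)D]$.

**Lemma C.2.** *Uniformly over $\mathcal C(w,v)$, we have $\mathbb E(\mathrm{FDP}-\alpha)^2\le Cv$ and*

$$
\begin{aligned}
\mathrm{mFDR}-\alpha&=\mathbb EW/q+O(w),\\
\mathrm{FDR}-\alpha&=\mathbb EW/q+O(\sqrt{wv}),\\
\mathrm{TP}^*-\mathrm{TP}&=\mathbb EW+O(w).
\end{aligned}
$$

*Proof.* By (5) and Lemma C.1,

$$
P_n[(\hat U-U)D]=(\hat\theta-\theta_0)^T\big\{P[\dot\eta D^*]+(P_n-P)[\dot\eta D^*]\big\}+O(\hat h^2).
$$

This has expectation $O(w)$ by Lemma B.2 and the Cauchy–Schwarz inequality. Lemma C.1(ii) then gives $\mathbb EP_n[(U-\alpha)D]=O(w)$. Next,

$$
(\tau-\alpha)P_n[D-D^*]=P_n[(U-\alpha)D]-S-P_n[(U-\tau)(D-D^*)],
$$

so $\mathbb EN/n=q+O(w)$. Let

$$
X=(M-\alpha N)/n=W+P_n[(U-\alpha)D].
$$

Then $\mathbb EX=\mathbb EW+O(w)$, and the expansions of the mFDR and of TP follow.

Put $X'=|N/n-q|$. Comparison with $D^*$ gives

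$$
|X|\le C\hat h+|P_n[(H-\alpha)D^*]|,\qquad X'\le C\hat h+|(P_n-P)D^*| .
$$

As $P[(H-\alpha)D^*]=0$, we obtain $\mathbb EX^2\le Cv$ and $\mathbb EX'^2\le Cw$. Considering separately the cases $X'\le q/2$ and $X'>q/2$, we have

$$
|\mathrm{FDP}-\alpha|\le C(|X|+X'),\qquad|\mathrm{FDP}-\alpha-X/q|\le C(|X|X'+X'^2).
$$

These inequalities give the remaining claims. ∎

If the pairs are mutually independent, we may take $w=v=1/n$. Moreover $\mathbb E(H_i\mid Z_1,\dots,Z_n)=U_i$, so $\mathbb EW=0$. This proves Theorem 3.3(c).

### C.3 Proof of Theorem 3.3(a)

Since $v\le\rho$, we have $w\le\sqrt{wv}\le r_k(w,v)$. By Lemma C.2 it suffices to show that $|\mathbb EW|\le Cr_k(w,v)$. Note that $\mathbb EW=\mathbb EW'$, where

$$
W'=P_n[(H-U)(D-D^*)].
$$

Lemma C.1 gives $\mathbb E|W'|\le C\sqrt w$, which settles the case $\rho=1$. Assume now that $\rho=v/\sqrt w<1$.

**Partitions of the shell.** Fix $h\in\mathcal H$. We construct nested partitions $\mathcal P_j$ of $T_h$, for $j\ge0$, in the coordinates $(u,\omega)$. Divide the range of $u$ into $2^j$ equal intervals. If $\theta_0$ is known, leave the sphere undivided. Otherwise divide it into $2K\,2^{j(K-1)}$ pieces of diameter at most $C2^{-j}$, by projecting the dyadic subdivision of the faces of a cube.

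A *cell* is the product of an interval and a piece of the sphere. The cells over one piece form a *column*. In both cases there are at most $C2^{j(k-1)}$ columns.

For a cell $Q$, let $\nu(Q)=P_n[(H-U)\,\mathbb I(Z\in Q)]$, which has mean zero. Put

$$
V_{h,j}^2=\sum_{Q\in\mathcal P_j}\big\{\nu(Q)^2+[(P_n-P)(Q)]^2\big\}.
$$

The variance condition gives

$$
\mathbb EV_{h,j}^2\le2vP(T_h)\le Cvh. \tag{6}
$$

**Cells that meet the boundary.** Work on the event $\{\hat h=h\}$. Choose $\hat t$ so that all scores below $\hat t$ are rejected and none above it is. Call a cell *inside* if $\eta_{\hat\theta}<\hat t$ throughout it, *outside* if $\eta_{\hat\theta}>\hat t$ throughout it, and *crossed* otherwise.

We claim that each column contains at most $C$ crossed cells. This is clear if $\hat\theta=\theta_0$. Otherwise, $\eta_{\hat\theta}-\eta$ is $Ch$-Lipschitz in $(u,\omega)$ on $T_h$, because $|\hat\theta-\theta_0|\le h$. Take two crossed cells of $\mathcal P_j$ in one column. The upper one contains a point $(u,\omega)$ with $\eta_{\hat\theta}\le\hat t$, and the lower one contains a point $(u',\omega')$ with $\eta_{\hat\theta}\ge\hat t$. Hence

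$$
0\le u-u'\le Ch\,(u-u'+2^{-j}).
$$

If $h_0$ was chosen small enough, this gives $u-u'\le Ch2^{-j}$. The cells have height $8h2^{-j}$, so the claim follows.

Thus $\mathcal P_j$ has at most $C2^{j(k-1)}$ crossed cells, and their total $P$-measure is at most $Ch2^{-j}$.

**Decomposition of the rejection region.** Fix $J\ge1$. The union of the inside cells of $\mathcal P_J$ is a disjoint union of maximal inside cells of levels $j\le J$. A maximal inside cell of level $j\ge1$ has a crossed parent, so there are at most $C2^{j(k-1)}$ of them at level $j$. By Cauchy–Schwarz, the sum of $|\nu(Q)|$ over these cells is at most $C2^{j(k-1)/2}V_{h,j}$.

In the same way, the crossed cells of $\mathcal P_J$ have total $P_n$-measure at most $Ch2^{-J}+C2^{J(k-1)/2}V_{h,J}$. The set $T_h\cap\{\eta\le\tau\}$ is a union of boundedly many cells of $\mathcal P_1$. Since $D=D^*$ outside $T_h$, we conclude that on $\{\hat h=h\}$,

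$$
|W'|\le Ch2^{-J}+C\sum_{j=0}^J2^{j(k-1)/2}V_{h,j}. \tag{7}
$$

**Summation over scales.** Let $\Lambda_J=\sum_{j=0}^J2^{j(k-1)/2}$. From (6), (7) and Cauchy–Schwarz,

$$
\mathbb E|W'|\le\mathbb P(\hat h=1)+C2^{-J}\,\mathbb E\hat h+C\Lambda_J\sqrt v\sum_{h\in\mathcal H}\sqrt{h\,\mathbb P(\hat h=h)} .
$$

We have $\mathbb P(\hat h=h)\le\min(1,Cw/h^2)$. Splitting the last sum at $h=\sqrt w$ shows that it is at most $Cw^{1/4}$. Therefore

$$
\mathbb E|W'|\le C\sqrt w\,\big(\sqrt w+2^{-J}+\Lambda_J\,\rho^{1/2}\big).
$$

Choose the smallest $J\ge1$ with $2^{-J}\le\rho^{1/(k+1)}$. If $k=1$, then $\Lambda_J\le C\log(e/\rho)$. If $k\ge2$, then $\Lambda_J\,\rho^{1/2}\le C\rho^{1/(k+1)}$. Since $\sqrt w\le\rho$, this proves (1). ∎

## D Proof of Theorem 3.3: Lower Bound

The array will be i.i.d. given a hidden vector $a$. This vector moves the boundary of the rejection region, and it also creates an excess of null pairs just inside the moved boundary.

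### D.1 Moving the Rejection Region

Let $L_j=f_{e_j}/f_{\mathbf 0}$ at $\theta_0$, where $e_j$ is the configuration with an eQTL in tissue $j$ alone. With $A\sim\mathcal N(\mu_j,\Sigma_{jj})$,

$$
L_j(z)=\mathbb E\exp\{A(\Delta^{-1}z)_j-A^2(\Delta^{-1})_{jj}/2\}.
$$

This is a strictly convex function of $(\Delta^{-1}z)_j$. Hence the gradients of $L_1,\dots,L_K$ form a basis outside a union of $K$ hyperplanes. For $K\ge2$, each hyperplane meets the strictly convex surface $\{\ell=1/\tau\}$ in a relatively nowhere dense set, so the surface has a point $z_0$ outside all of them. For $K=1$, take either point of the surface.

Since $\nabla\ell(z_0)\ne0$, we may relabel the tissues so that, for some $\epsilon_0>0$,

$$
y_j=\{L_j(z)-L_j(z_0)\}/\epsilon_0\quad(j<K),\qquad x=\ell(z)-1/\tau
$$

are smooth coordinates identifying a neighbourhood of $z_0$ with the box $\mathcal B=[-1,1]^{K-1}\times[-\epsilon_0,\epsilon_0]$.

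For $a=(a_0,\dots,a_{k-1})$, write $a(y)=a_0+\sum_{1\le j<k}a_jy_j$.

**Lemma D.1.** *There is a bounded function $\phi:\mathbb R^K\to\mathbb R^k$ with $P\phi=0$ such that, for all small $h>0$ and all $a\in[-1,1]^k$, there is a set $A_a$ with the following properties.*

*(i) If the $Z_i$ are i.i.d. with density $(1+h\,a^T\phi)f$, then $\mathbb EP_n|D-\mathbb I(Z\in A_a)|\to0$ as $n\to\infty$.*

*(ii) Within $\mathcal B$, the set $A_a$ agrees with $\{x\ge h\,a(y)\}$ outside $\{|x-h\,a(y)|\le Ch^2\}$.*

*Proof.* We treat the estimated case. If $\theta_0$ is known, hold $\theta$ fixed and omit the score equation below. Parametrize $p$ by the ratios $p_\gamma/p_{\mathbf 0}$. For $\beta=(\theta,s)$ near $\beta_0=(\theta_0,1/\tau)$, put

$$
G_\beta=\big(\nabla_\theta\log f^\theta,\ (\eta_\theta-\alpha)\,\mathbb I(\ell_\theta\ge s)\big).
$$

The components of $G_{\beta_0}$ have mean zero. Together with the constant function they are linearly independent modulo null sets, by Lemma B.1 and because only the last component has a jump. Hence there is a smooth, compactly supported vector function $\chi$ with $P\chi=0$ such that $P[G_{\beta_0}\chi^T]$ is the identity matrix. Define

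$$
\Psi(\beta,\xi)=\int G_\beta\,(1+\xi^T\chi)f\,dz .
$$

For $\beta$ near $\beta_0$, the surface $\{\ell_\theta=s\}$ is a graph over the sphere that depends smoothly on $\beta$. So $\Psi$ is smooth near $(\beta_0,0)$. At that point $\Psi=0$, and its derivative in $\xi$ is the identity. Its derivative in $\beta$ is block triangular, with diagonal blocks $-\mathcal I$ and a scalar. The scalar is non-zero because $\tau>\alpha$ and $U$ has positive density at $\tau$.

By the implicit function theorem, $\Psi=0$ has a locally unique solution

$$
\beta(\xi)=(\theta(\xi),s(\xi))=\beta_0+\mathcal J\xi+O(|\xi|^2),
$$

where $\mathcal J$ is invertible.

Under the density $(1+\xi^T\chi)f$, the expected log likelihood is a $C^2$-small perturbation of $m$. For small $\xi$ it therefore has the unique maximizer $\theta(\xi)$ on $\Theta_0$. Under i.i.d. sampling, the uniform law of large numbers gives $\hat\theta\to\theta(\xi)$. Lemma A.1, with $V=\eta_{\theta(\xi)}(Z)$ and $t=1/s(\xi)$, shows that the limiting rejection region is $\{\ell_{\theta(\xi)}\ge s(\xi)\}$.

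It remains to choose $\xi$. Let $\dot\beta(a)$ be the direction that changes $p_{e_j}/p_{\mathbf 0}$ by $-a_j/\epsilon_0$ for $1\le j<k$, changes $s$ by $a_0-\sum_{1\le j<k}a_jL_j(z_0)/\epsilon_0$, and leaves the other coordinates fixed. At $\beta_0+h\dot\beta(a)$ we have exactly

$$
\ell_\theta-s=x-h\,a(y).
$$

Take $\xi=h\mathcal J^{-1}\dot\beta(a)$. This is linear in $a$, so $\xi^T\chi=h\,a^T\phi$ for a fixed function $\phi$. Finally, $\beta(\xi)=\beta_0+h\dot\beta(a)+O(h^2)$, which gives (ii). ∎

### D.2 Ridge Functions

Let $0<\sigma<1$. We define an odd function $\psi$, supported on $[-1,1]$, with $|\psi|\le1$.

If $k=1$, let $\psi(s)=(\sigma/s)\,\mathbb I(\sigma\le|s|\le1)$. Then

$$
\int_0^1\psi=\sigma\log(1/\sigma),\qquad\int|s\psi(s)|\,ds\le2\sigma. \tag{8}
$$

If $k\ge2$, let $\psi_0$ be the component of $\operatorname{sign}(s)$ orthogonal in $L^2[-1,1]$ to the polynomials of degree at most $k$. Scale it to have supremum norm one, and extend it by zero. It is odd, and its inner product with $\operatorname{sign}(s)$ is positive. Let $\psi(s)=\psi_0(s/\sigma)$. Then

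$$
\int_0^1\psi=c\sigma,\qquad\int|s\psi(s)|\,ds\le\sigma^2. \tag{9}
$$

**Lemma D.2.** *For a compactly supported $g\in L^2(\mathbb R^{k-1}\times\mathbb R)$, let $Tg(a)=\iint\psi(s-a(y))\,g(y,s)\,dy\,ds$. Then*

$$
\int_{\mathbb R^k}|Tg(a)|^2\,da\le C\sigma^{k+1}\|g\|_2^2 .
$$

*Proof.* We first show that the Fourier transform of $\psi$ satisfies

$$
|\hat\psi(\lambda)|^2\le C\sigma^{k+1}|\lambda|^{k-1}.
$$

For $k=1$, this holds because the sine integral is bounded. For $k\ge2$, the vanishing moments give $|\hat\psi_0(\lambda)|\le C\min(1,|\lambda|^{k+1})\le C|\lambda|^{(k-1)/2}$, and $\hat\psi(\lambda)=\sigma\hat\psi_0(\sigma\lambda)$.

Write $a=(a_0,a')$. The Fourier transform of $Tg$ in $a_0$ is $\hat\psi(-\lambda)\,\hat g(-\lambda a',\lambda)$. Plancherel's identity and the substitution $\lambda'=-\lambda a'$ give

$$
\int|Tg|^2\,da=\frac1{2\pi}\iint|\hat\psi(\lambda)|^2\,|\lambda|^{-(k-1)}\,|\hat g(\lambda',\lambda)|^2\,d\lambda'\,d\lambda\le C\sigma^{k+1}\|g\|_2^2 .\qquad∎
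$$

### D.3 Proof of Theorem 3.3(b)

Replacing $v$ by $\min(v,\sqrt w)$ shrinks the class and leaves $\rho$ unchanged. We may therefore assume that $v=\rho\sqrt w$. For a small constant $\kappa>0$, set

$$
h=\kappa\sqrt w,\qquad\sigma=\kappa\rho^{1/(k+1)}.
$$

Since $\rho\ge\sqrt w$, we have $h/\sigma\le w^{1/4}$. We take $w$ small enough that $(k+1)h\le\epsilon_0$. The constants $C$ below do not depend on $\kappa$.

**The array.** Let the coordinates of $a$ be independent, with $a_0$ having density $(1-|s|)_+$ and the others uniform on $[-1,1]$. On $\mathcal B$ define

$$
\zeta_a^0(y,x)=\psi\big(x/h-a(y)\big),\qquad\zeta_a=\zeta_a^0-\mathbb E_a\zeta_a^0,
$$

and set both functions to zero elsewhere. They vanish for $|x|>(k+1)h$. Since $\psi$ is odd and the density of $a_0$ is 1-Lipschitz,

$$
|\mathbb E_a\zeta_a^0|\le\int|s\psi(s)|\,ds. \tag{10}
$$

Let $\varpi(y,x)$ be the density of the measure $\eta(1-\eta)f\,dz$ in the coordinates of $\mathcal B$, and let $\epsilon_1=\frac18\min_{\mathcal B}\varpi>0$. Define a law $P_a$ for $(\Gamma,Z)$ by

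$$
\frac{dP_a}{dP}=1+h\,a^T\phi(Z)+\epsilon_1(H-U)\frac{\zeta_a(Z)}{\varpi(Z)},
$$

where the last term is zero outside $\mathcal B$. For small $w$ this is a probability law, and its $Z$-marginal has density $(1+h\,a^T\phi)f$.

Draw $a$, and then draw $n$ pairs independently from $P_a$. Since $\mathbb E_aP_a=P$, the result is an exchangeable array.

**The variance condition.** Let $Pg=0$ and $Pg^2=1$. Then

$$
P_ag=h\,a^TP[\phi g]+\epsilon_1\int_{\mathcal B}\zeta_a\,\tilde g\,dy\,dx,\qquad
\tilde g=\frac{\mathbb E[(H-U)g\mid Z]}{U(1-U)} .
$$

Here $\|\tilde g\|_{L^2(\mathcal B)}\le C$, and $\tilde g=0$ if $g$ depends only on $Z$. Restrict $\tilde g$ to $\mathcal B$ and apply Lemma D.2 to $\tilde g(y,hs)$, first integrating out $y$ if $k=1$. This function has squared norm at most $C/h$, and $a$ has a bounded density. Hence

$$
\operatorname{Var}_a\Big(\int_{\mathcal B}\zeta_a\tilde g\Big)\le\mathbb E_a\Big(\int_{\mathcal B}\zeta_a^0\,\tilde g\Big)^2\le Ch\sigma^{k+1}=C\kappa^{k+2}v .
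$$

Conditioning on $a$ now gives

$$
\operatorname{Var}(P_ng)\le1/n+C\kappa^2w+C\kappa^{k+2}v,
$$

and the last term is absent when $g$ depends only on $Z$. For small $\kappa$ and $n\ge2/w$, the array belongs to $\mathcal C(w,v)$.

**The error.** By Lemma D.1(i), the law of large numbers given $a$, and dominated convergence,

$$
\lim_{n\to\infty}\mathbb EW=\mathbb E_aP_a[(H-U)\,\mathbb I(Z\in A_a)]=\epsilon_1\,\mathbb E_a\int_{A_a\cap\mathcal B}\zeta_a\,dy\,dx .
$$

By Lemma D.1(ii) and (10), for every $a$,

$$
\int_{A_a\cap\mathcal B}\zeta_a\ \ge\ h\Big(2^{K-1}\int_0^1\psi-C\int|s\psi(s)|\,ds-Ch\Big).
$$

Fix $\kappa$ small enough, and then take $w_0$ small enough. By (8) and (9), the right side is at least $ch\sigma\log(1/\sigma)$ if $k=1$, and at least $ch\sigma$ if $k\ge2$. Hence $\mathbb EW\ge c\,r_k(w,v)$ for all large $n$.

The remainders in Lemma C.2 are at most

$$
C\sqrt{wv}=Cw^{3/4}\rho^{1/2}\le Cw^{1/4}\,r_k(w,v).
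$$

After decreasing $w_0$ if necessary, the three expansions in that lemma give the three lower bounds. ∎
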